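# A THREE-HALVES LAW FOR SELECTIVE RANKINGS OF TRANSITIVE USERS AT SMALL MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective ranking orders two items only if enough of a population agrees. When each sampled user compares $m$ of the $N=\binom n2$ item pairs, the existing recovery guarantee needs a number of users proportional to $N/m$. We determine how far this factor can be reduced at small support margins. Each user answers a form of $m$ pairs with no follow-up questions, and forms may be revised between users. Suppose that users are transitive and that the margin $\eta$ is at most $m^{-1/2}$ and below a constant set by the support floor. Then the optimal number of users at failure probability $\delta\le 1/8$ is

$$\Theta\Big(\eta^{-2}\Big[\frac{N}{m^{3/2}}\log\frac1\delta+\log\frac n\delta\Big]\Big).$$

The upper bound predicts each user's unasked comparisons and removes the prediction bias at several scales. It assumes no model relating different users' rankings. The lower bound hides one contested pair behind a rock–paper–scissors coupling. We also give the optimal rate in this regime when a share of the users is intransitive.

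## 1 INTRODUCTION

Systems trained on human feedback must decide which comparisons their users broadly share. A *selective ranking* records this decision as ordered tiers, where every comparison between tiers has population support at least $\sigma$ [16]. The recent method *SE-RO* [5] infers this ranking from users who each compare $m$ random pairs. If every support is at least $\eta$ away from $\sigma$, then at a fixed evidence threshold it succeeds with probability $1-\delta$ using

$$O\Big(\frac Nm\cdot\frac1{\eta^2}\log\frac n\delta\Big)\quad\text{users [5, Cor. 9].}\tag{1}$$

This guarantee treats each pair separately. The authors of [5] close by asking when sharing information across pairs would help, and how errors in a shared model would affect the ranking.

A mild basis for sharing is that each user has a ranking of their own. An interviewer can exploit this by sorting, choosing each question after hearing the last answer. A *form*, whose questions are fixed before the user starts, appears to gain nothing. To be sure of sorting a set of items, it must list every pair in the set.

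We show that forms do gain. At small margins, $m$ answers from a transitive user are worth order $m^{3/2}$ direct comparisons in the worst case, up to the $N$ that a user has to give. Our contributions are as follows.

1. We construct a survey that replaces $N/m$ by $N/m^{3/2}$, up to an additive term, for transitive users and $\eta\le m^{-1/2}$. It runs in polynomial time and revises its distribution of forms $O(\log(n/\delta))$ times.
2. We prove a matching lower bound at small margins. It covers every way of choosing forms and every estimator.
3. We quantify the cost of model error. Our support estimates are unbiased for every population. If a share $\xi$ of users is intransitive, the optimal factor in the same regime becomes $(N/m)(m^{-1/2}+\xi)$.

Table 1 shows that the gain needs both transitivity and revision. Our bounds do not match at all large margins (Section 5).

**Table 1:** Optimal number of users, in units of $\eta^{-2}\log n$ and up to constants depending on $\sigma$. Here $n\ge 8$, $\delta=1/n$, and $\eta\le\min\{\eta_0(\sigma),m^{-1/2}\}$, with $\eta_0$ defined in Section 2.

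| | All forms drawn in advance | Forms revised between users |
|---|---|---|
| Arbitrary users | $N/m$ | $N/m$ |
| Transitive users | $N/m$ | $1+N/m^{3/2}$ |

**Related Work.** *Selective aggregation and elicitation.* Selective rankings are due to Kadekodi et al. [16], and the sampling problem is from [5]. Closest to our question, Ouaguenouni et al. [17] trade the number of voters against the comparisons asked of each. Their ranking protocol sorts a random subset, so $m$ comparisons reveal order $m^2/\log^2m$ pairs. This requires follow-up questions, and our lower bound shows that forms cannot match it at small margins. George and Dimitrakakis [12] use transitivity to prune confidence intervals when each sampled voter gives one comparison. Halpern et al. [14] study which voting rules can be computed from rankings of small subsets. Aiyer and Shao [2] determine how often a user must repeat a comparison to rank items by average utility. We know of no earlier worst-case guarantee for forms that improves the dependence on $m$ in (1).

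*Inferring unasked comparisons.* One round of comparisons can determine most pairs of a single ranking [3, 7], and rankings have linear VC dimension [1]. A selective ranking can depend on any one pair, so accuracy on most pairs is not enough here. Our prediction lemma is an instance of the standard leave-one-out argument for stable compression [8, 15].

*Estimation tools.* Correcting predictions on a random subsample is the difference estimator of survey sampling [9], also used in prediction-powered inference [4]. Nested corrections come from multilevel Monte Carlo [13, 18], and [2] uses a related randomized series. We borrow weight doubling from [10], the idea of spending high confidence only on surviving candidates from noisy computation [11], and averaging over planted alternatives from bandit lower bounds [6].

## 2 PROBLEM STATEMENT

There are $n\ge2$ items, and $1\le m\le N$. A *direction* is an ordered pair $e=(i,j)$ of distinct items. A user has preferences $\pi_{ij}=-\pi_{ji}\in\{-1,0,+1\}$, where $+1$ means $i\succ j$ and $0$ is a tie. The user is *transitive* if $\pi_{ij}=\operatorname{sign}(x_i-x_j)$ for some $x\in\mathbb R^n$. A population is a distribution over users. We write

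$$y_e=\mathbf 1\{\pi_{ij}=+1\},\qquad \theta_e=\mathbb E\,y_e .$$

Fix a support floor $\sigma\in(\frac12,1)$. A direction is *supported* if $\theta_e\ge\sigma$. A nonempty proper subset $U\subset[n]$ is a *cut* if every direction in $U\times U^c$ is supported. Opposite directions cannot both be supported, so the cuts are nested. They divide $[n]$ into ordered tiers, which form the population selective ranking $S_\sigma$ of [5]. Recovering $S_\sigma$ is the same as listing all cuts.

**Assumption 1** (Populations and surveys)**.**

- *Margin.* For some $\eta>0$, every direction has $|\theta_e-\sigma|\ge\eta$.
- *Intransitive share.* A random user is intransitive with probability at most $\xi\in[0,1]$.
- *Forms.* For $k=1,\dots,p$, the survey chooses a set $G_k$ of at most $m$ pairs, using earlier users' answers and its own randomness. It then draws an independent user and observes their preferences on $G_k$.

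As in [5], a form is independent of the preferences of the user who receives it. A survey is *preassigned* if it draws all forms before seeing any answers. The uniform assignment of [5] is preassigned.

Let $p^*$ be the least $p$ for which some survey, given $(n,m,\sigma,\eta,\xi,\delta)$, outputs $S_\sigma$ with probability at least $1-\delta$ for every population satisfying Assumption 1. Logarithms are natural. Put

$$\eta_0(\sigma)=\min\Big\{\sigma-\frac12,\ \frac{1-\sigma}{36}\Big\}.$$

**Theorem 2** (Optimal number of users)**.** *Let $0<\delta\le1/8$ and $0<\eta\le\eta_0(\sigma)$, and suppose that*

$$\eta\le\max\{m^{-1/2},\ \xi/8,\ m/N\}.\tag{2}$$

*Then, with constants depending only on $\sigma$,*

$$p^*=\Theta\left(\frac1{\eta^2}\left[\frac Nm\Big(\frac1{\sqrt m}+\xi\Big)\log\frac1\delta+\log\frac n\delta\right]\right).$$

Condition (2) holds for every $m$ and $\xi$ once $\eta\le N^{-1/3}$. Section 3 gives the upper bound and Section 4 the lower bound. All proofs are in Appendix A.

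## 3 ALGORITHM

The survey has three layers. Algorithm 1 turns one form into unbiased estimates for a set $\mathcal A$ of directions, with small variance on a weighted average. Algorithm 2 adjusts the weights so that few directions are left with poor estimates. Algorithm 3 decides which directions to examine.

**Prediction.** Given some answers of one user, draw an arc $i\to j$ of length one for each answer $i\succ j$. For each tie, draw arcs of length zero both ways. The *height* $h(i)$ is the greatest length of a walk from $i$, where the empty walk is allowed. The *height predictor* is $f(i,j)=\mathbf 1\{h(i)>h(j)\}$. If some cycle has positive length, we set $f\equiv0$.

**A tree of squares.** Suppose $|\mathcal A|>m$. Let $b=\lceil n\sqrt{m/|\mathcal A|}\,\rceil$, and let $J\ge1$ be least with $2^{J-1}b\ge n$. View directions as points of the grid $[2^{J-1}b]^2$. For $1\le\ell\le J$, the nodes at level $\ell$ are the squares of side $2^{\ell-1}b$ that tile this grid. Level $J$ is the root.

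Split the directions of $\mathcal A$ in each level-1 square into the least positive number of groups of size at most $\lceil m/2\rceil$. These groups are the leaves, at level 0. An empty square has one empty leaf. Let $\rho(Q)$ be the fraction of leaves at or below node $Q$.

---
**Algorithm 1** Form$(\mathcal A,w)$

**Input:** directions $\mathcal A$, a positive probability vector $w$ on $\mathcal A$

1. If $|\mathcal A|\le m$, ask every direction and return $X_e=y_e$.
2. Draw a uniform leaf $Q_0$. Let $Q_1,\dots,Q_J$ be its ancestors.
3. For each $\ell\ge1$, draw $s_\ell=\lfloor\frac m4(\frac23)^\ell\rfloor$ independent directions from $w$ conditioned on $Q_\ell$. Draw none if $w(Q_\ell)=0$.
4. Give a new user one form containing $Q_0$ and all drawn directions.
5. Let $f_\ell$ be the height predictor built from the level-$\ell$ draws alone. Put $a_\ell(e)=\mathbf 1\{e\in Q_\ell\}/\rho(Q_\ell)$.

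**Output:** $X_e=a_0(e)\,y_e+\sum_{\ell=1}^J\big(a_\ell(e)-a_{\ell-1}(e)\big)f_\ell(e)$ for each $e\in\mathcal A$

---

The form has at most $\lceil m/2\rceil+\lfloor m/2\rfloor=m$ pairs. The output uses $y_e$ only when $e$ was asked.

**Lemma 3** (One form)**.** *Fix any user, and let $R=1+14|\mathcal A|/m$. Expectations are over the form.*

*(a) For every $e\in\mathcal A$, we have $\mathbb EX_e=y_e$, $|X_e|\le R$, and $\mathbb E(X_e-y_e)^2\le6|\mathcal A|/m$.*

*(b) If the user is transitive, then $\sum_ew_e\,\mathbb E(X_e-y_e)^2\le2304\,n\sqrt{|\mathcal A|}\,/\,m^{3/2}$.*

**On the Exponent.** Informally, let $\mathcal A$ contain all directions. A square of side $\kappa$ contains a given direction with probability about $\kappa^2/n^2$. Order $m$ answers inside it give prediction error about $\kappa/m$. Correcting that error on a square of half the side adds variance about $n^2/(\kappa m)$. The smallest square dominates, and we can stop at $\kappa\approx\sqrt m$, where the form can ask every pair. This gives $n^2/m^{3/2}$.

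**On Poorly Predicted Pairs.** For a random user under Assumption 1, Lemma 3 gives

$$\sum_ew_e\,\mathbb EX_e^2\le V:=1+\frac{2304\,n\sqrt{|\mathcal A|}}{m^{3/2}}+\frac{6\xi|\mathcal A|}m.\tag{3}$$

Individual directions can be much worse. For example, two items that are adjacent in every user's ranking cannot be ordered through a third. Algorithm 2 detects poorly predicted directions by their second moments and doubles their weights.

---
**Algorithm 2** Screen$(\mathcal A,\varepsilon)$

**Input:** directions $\mathcal A$, error level $\varepsilon\in(0,\frac12]$

Set $\tau=16V+R\eta$, $B=\lceil32\tau/\eta^2\rceil$, and $L=\lceil10\log(1/\varepsilon)\rceil$. Set $F_e=0$ for all $e\in\mathcal A$.

**for** each of $L$ waves **do**

1. Set $w_e\propto2^{F_e}$, and run Form$(\mathcal A,w)$ independently on $B$ new users.
2. *Flag* each $e$ whose wave average of $X_e^2$ exceeds $\tau$, and increase $F_e$ by one.
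3. *Endorse* each unflagged $e$ whose wave average of $X_e$ is at least $\sigma$.

**Output:** *admit* the directions endorsed in at least $L/2$ waves

---

Calls with $\mathcal A=\varnothing$ are skipped. Define

$$\Lambda=\frac Nm\Big(\frac1{\sqrt m}+\xi+\eta\Big).$$

**Proposition 4** (Screening)**.** *Algorithm 2 uses $O\big((1+\Lambda\sqrt{|\mathcal A|}/n)\,\eta^{-2}\log(1/\varepsilon)\big)$ users.*

*(a) For every population, each $e\in\mathcal A$ with $\theta_e\le\sigma-\eta$ is admitted with probability at most $\varepsilon$.*

*(b) If the intransitive share is at most $\xi$, the expected number of $e\in\mathcal A$ that have $\theta_e\ge\sigma+\eta$ and are not admitted is at most $2\varepsilon|\mathcal A|$.*

Part (a) does not use transitivity. If $\xi$ is set too low, screening may withhold supported directions, but its bound on false admissions still holds.

**On Exact Recovery.** To *classify* $\mathcal A$ is to run Screen$(\mathcal A,\delta/(24n^2))$ and treat exactly the admitted directions as supported. Under Assumption 1, this makes no error with probability at least $1-\delta/8$.

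When $\delta\le1/n$, we classify all directions and read off the cuts. For larger $\delta$, Algorithm 3 classifies only $O(n^{3/2}\log n)$ directions and screens the others more cheaply. It uses the signs

$$\phi_v(i)=\begin{cases}+1&(i,v)\text{ is supported},\\-1&(v,i)\text{ is supported},\\0&\text{otherwise, including }i=v.\end{cases}$$

---
**Algorithm 3** Recover, for $1/n<\delta\le1/8$

1. *Order the items.* Draw $\lceil\sqrt n\rceil$ independent uniform pivots, and classify all directions touching them. Sort the items in decreasing lexicographic order of their signatures $(\phi_v(i))_{v\text{ pivot}}$. A *class* consists of all items sharing a signature with no zero entry. Classify all directions within classes. Order each class by decreasing number of supported directions to classmates, and break other ties arbitrarily.
2. *Remove clear non-cuts.* Relabel the items $1,\dots,n$ in this order. A direction $(i,j)$ with $i<j$ is *forward*. It has *span* $j-i$ and *crosses* the boundaries $r=i,\dots,j-1$. Classify $\lceil n^{3/2}\rceil$ independent uniform forward directions. Cancel each boundary crossed by an unsupported one.
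3. *Screen.* Let $\mathcal A_0$ contain the forward directions that cross an uncancelled boundary. Set $\beta_1=\delta/64$ and $\beta_{t+1}=\beta_t^2$. Let $T\ge1$ be least with $\beta_T\le n^{-1/2}$. For $t=1,\dots,T$, run Screen$(\mathcal A_{t-1},\beta_t^2)$, and obtain $\mathcal A_t$ by removing the admitted directions of span greater than $\beta_tn$.
4. *Finish.* Classify $\mathcal A_T$. Cancel each boundary crossed by an unsupported member.

**Output:** the sets $[r]$ for all uncancelled boundaries $r\in[n-1]$

---

**Theorem 5** (Recovery)**.** *Under Assumption 1, for every $0<\delta\le1/8$, the survey above recovers $S_\sigma$ with probability at least $1-\delta$ within a budget of*

$$O\Big(\eta^{-2}\Big[\Lambda\log\frac1\delta+\log\frac n\delta\Big]\Big)$$

*users. It uses $O(\log(n/\delta))$ waves and time polynomial in $n$, $1/\eta$, and $\log(1/\delta)$. The constants are absolute.*

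## 4 LOWER BOUNDS

**Theorem 6** (Necessary users)**.** *There is $c_\sigma>0$ such that the following hold whenever $0<\eta\le\eta_0(\sigma)$ and $0<\delta\le1/8$.*

*(a) $\displaystyle p^*\ge c_\sigma\,\frac{N}{m^{3/2}+\eta m^2}\cdot\frac{\log(1/\delta)}{\eta^2}$.*

*(b) If $\xi\ge8\eta$, then $\displaystyle p^*\ge c_\sigma\,\frac{\xi N}m\cdot\frac{\log(1/\delta)}{\eta^2}$.*

*(c) $p^*\ge c_\sigma\,\eta^{-2}\log(n/\delta)$. Preassigned surveys need at least $c_\sigma(N/m)\,\eta^{-2}\log(n/\delta)$ users.*

*Parts (a) and (c) hold even if every user has a strict total order.*

Part (a) is the main lower bound. Parts (b) and (c) are routine testing arguments that supply the remaining terms.

**On Hiding a Contested Pair.** Let $U=[\lfloor n/2\rfloor]$, and set

$$q=2(1-\sigma-\eta),\qquad K=\min\Big\{\lceil\sqrt m\rceil,\Big\lfloor\frac q{36\eta}\Big\rfloor\Big\},\qquad\gamma=\frac{18K\eta}q .$$

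Since $\eta\le\eta_0(\sigma)$, we have $36\eta\le1-\sigma\le q<1$. Hence $K\ge1$ and $\gamma\le\frac12$. The base population $\mu_0$ has two types of users.

- With probability $1-q$, a user is *aligned*. Their ranking is uniform among those that place $U$ above $U^c$.
- With probability $q$, a user is *free*. Their utilities are $x_i=c_i+z_i$, with independent uniform *cells* $c_i\in[K]$ and *offsets* $z_i\in[0,1)$.

Divide $[0,1)$ into thirds and let them play rock–paper–scissors:

$$g(z,z')=\begin{cases}+1&\lfloor3z'\rfloor\equiv\lfloor3z\rfloor+1\pmod 3,\\-1&\lfloor3z'\rfloor\equiv\lfloor3z\rfloor-1\pmod 3,\\0&\text{otherwise.}\end{cases}$$

For $(i,j)\in U\times U^c$, the population $\mu_{ij}$ multiplies the density of the free users' cells and offsets by

$$1+\gamma\,\mathbf 1\{c_i=c_j\}\,g(z_i,z_j).\tag{4}$$

This lowers $\theta_{ij}$ from $\sigma+\eta$ to $\sigma-\eta$ and leaves every other pair's support unchanged. Write $\mu^G$ for the law of one user's answers to a form $G$.

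**Lemma 7** (Information in one form)**.** *For every set $G$ of at most $m$ pairs,*

$$\sum_{(i,j)\in U\times U^c}\mathrm{KL}\big(\mu_0^G\,\|\,\mu_{ij}^G\big)\le\frac{324\,\eta^2}q\Big(mK+\frac{2m^2}K\Big).$$

The first term comes from asking $\{i,j\}$ directly. Indirect evidence requires two disjoint questions, one about $i$ and one about $j$, whose four items share a cell. Comparing both items with a single common item reveals nothing, because $g$ is antisymmetric. The two terms balance at $K\approx\sqrt m$.

**On the Length of a Form.** Take transitive users, $n\ge8$, $\delta=1/n$, and $\eta\le\min\{\eta_0(\sigma),N^{-1/3}\}$. By Theorem 2, forms of order $n^{4/3}$ pairs are necessary and sufficient to bring the number of users within a constant factor of that for complete data. Preassigned forms need order $n^2$ pairs. At $m=n$, the optimal number of users is of order $\sqrt n\,\eta^{-2}\log n$, compared with $n\,\eta^{-2}\log n$ in (1).

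## 5 CONCLUDING REMARKS

For $\eta\le\eta_0(\sigma)$, the rate (1) is optimal among preassigned surveys, even for transitive users. Revising forms between users makes transitivity useful. Under condition (2), it improves the dependence on form length from $m$ to $m^{3/2}$, and no survey does better.

The result has limits. When (2) fails, our bounds need not match. For transitive users, their leading factors are then $N\eta/m$ and $N/(\eta m^2)$, and we leave this gap open. The survey takes $\eta$ and $\xi$ as inputs and assumes representative sampling. Its guarantees concern repeated samples rather than the posterior evidence used by *SE-RO*. Our constants are large, and we make no claim of savings at the short form lengths used in the experiments of [5].

---

# Supplementary Materials

## A PROOFS

### A.1 Prediction and a single form

**Lemma 8** (Height prediction)**.** *Fix a transitive user and any distribution on directions among at most $\kappa$ items. The height predictor built from $s\ge0$ independent draws mispredicts $y_e$ on a further independent draw $e$ with probability at most $\kappa/(s+1)$.*

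*Proof of Lemma 8.* Compute heights from all $s+1$ draws. They are finite because the user is transitive. An answer $i\succ j$ forces $h(i)\ge h(j)+1$, and a tie forces $h(i)=h(j)$. These heights therefore predict every drawn direction correctly.

For each item $i$ with $h(i)>0$, choose a walk from $i$ of length $h(i)$ with the fewest arcs. Mark one draw that supplies its first arc. At most $\kappa$ draws are marked. If that arc is $i\to j$, the rest of the walk has length $h(j)$ and fewer arcs. By induction on the number of arcs, the marked draws alone supply a walk of length $h(i)$ from every $i$.

Deleting an unmarked draw thus changes no height, so the other $s$ draws predict it correctly. At most $\kappa$ of the $s+1$ leave-one-out predictions are wrong. The draws are exchangeable, which proves the bound. □

*Proof of Lemma 3.* The case $|\mathcal A|\le m$ is immediate. Otherwise $1\le n\sqrt{m/|\mathcal A|}<n$, so

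$$b\le n,\qquad b\le2n\sqrt{m/|\mathcal A|},\qquad2^{J-1}b<2n.$$

A level-1 square holding $u$ directions has at most $1+2u/m$ leaves. The total number $M$ of leaves satisfies

$$M\le4^{J-1}+\frac{2|\mathcal A|}m\le\frac{4n^2}{b^2}+\frac{2|\mathcal A|}m\le\frac{6|\mathcal A|}m.$$

Let $\rho_\ell(e)$ be the value of $\rho$ at the level-$\ell$ node containing $e$. A node at level $\ell\ge1$ has at least $4^{\ell-1}$ leaves. Hence

$$\frac1{\rho_0(e)}=M,\qquad\frac1{\rho_\ell(e)}\le4^{1-\ell}M\quad(\ell\ge1),\qquad\rho_J(e)=1.\tag{5}$$

*Range.* Put $f_0(e)=y_e$. Summation by parts gives

$$X_e=a_J(e)f_J(e)+\sum_{\ell=0}^{J-1}a_\ell(e)\big(f_\ell(e)-f_{\ell+1}(e)\big).$$

By (5), $|X_e|\le\sum_\ell a_\ell(e)\le\frac73M\le R$.

*Mean and variance.* We may generate the form from the root down. At node $Q_\ell$, make the level-$\ell$ draws, and then choose a child with probability proportional to its number of leaves. Let $\mathcal F_\ell$ contain everything generated before this child is chosen. Then $f_\ell$ and $a_\ell$ are $\mathcal F_\ell$-measurable.

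If $e\in Q_\ell$, the child contains $e$ with conditional probability $\rho_{\ell-1}(e)/\rho_\ell(e)$. Therefore

$$\mathbb E[a_{\ell-1}(e)\mid\mathcal F_\ell]=a_\ell(e),\qquad\operatorname{Var}\big(a_{\ell-1}(e)\mid\mathcal F_\ell\big)=a_\ell(e)\Big(\frac1{\rho_{\ell-1}(e)}-\frac1{\rho_\ell(e)}\Big).$$

Since $a_J(e)=1$,

$$X_e-y_e=\sum_{\ell=1}^J\big(a_\ell(e)-a_{\ell-1}(e)\big)\big(f_\ell(e)-y_e\big).$$

In the order $\ell=J,\dots,1$, the summands are martingale differences. Thus $\mathbb EX_e=y_e$ and

$$\mathbb E(X_e-y_e)^2=\sum_{\ell=1}^J\Big(\frac1{\rho_{\ell-1}(e)}-\frac1{\rho_\ell(e)}\Big)\,\mathbb E\big[a_\ell(e)\mathbf 1\{f_\ell(e)\ne y_e\}\big].\tag{6}$$

Each expectation on the right is at most $\mathbb Ea_\ell(e)=1$. The sum is then at most $M-1$, which completes (a).

*Transitive users.* A level-$\ell$ square involves at most $2^\ell b$ items. Condition on $Q_\ell=Q$, an event of probability $\rho(Q)$, and apply Lemma 8 to $w$ conditioned on $Q$. This gives

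$$\sum_ew_e\,\mathbb E\big[a_\ell(e)\mathbf 1\{f_\ell(e)\ne y_e\}\big]\le\sum_{Q\text{ at level }\ell}w(Q)\,\frac{2^\ell b}{s_\ell+1}\le\frac{4b}m\,3^\ell .$$

By (5), $1/\rho_{\ell-1}(e)\le16M4^{-\ell}$ for every $\ell\ge1$. Substituting in (6),

$$\sum_ew_e\,\mathbb E(X_e-y_e)^2\le\frac{64Mb}m\sum_{\ell\ge1}\Big(\frac34\Big)^\ell=\frac{192Mb}m\le\frac{2304\,n\sqrt{|\mathcal A|}}{m^{3/2}}.\qquad\square$$

### A.2 Screening

*Proof of Proposition 4.* The algorithm uses $LB$ users. Since $|\mathcal A|\le n\sqrt{|\mathcal A|}$ and $n^2\le4N$, we have $\tau=O(1+\Lambda\sqrt{|\mathcal A|}/n)$. This gives the stated count.

Say that a wave *misses* $e$ if it does not flag $e$ and its average of $X_e$ differs from $\theta_e$ by at least $\eta$. Condition on the earlier waves. The $B$ copies of $X_e$ are then independent and identically distributed. By Lemma 3(a), they have mean $\theta_e$ and absolute value at most $R$. Let $v=\mathbb EX_e^2$.

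- If $v\le2\tau$, Chebyshev's inequality bounds the probability of a miss by $2\tau/(B\eta^2)\le1/16$.
- If $v>2\tau$, a miss requires the average of $X_e^2$ to fall below $v/2$. We have $\operatorname{Var}(X_e^2)\le R^2v$ and $R\le\tau/\eta$. The probability is therefore at most $4R^2/(Bv)\le2\tau/(B\eta^2)\le1/16$.

The number $H_e$ of misses thus satisfies $\mathbb E2^{H_e}\le(17/16)^L$. Since $\frac{17}{16}2^{-1/4}\le e^{-1/10}$, Markov's inequality gives

$$\Pr(H_e\ge L/4)\le e^{-L/10}\le\varepsilon.\tag{7}$$

If $\theta_e\le\sigma-\eta$, every wave that endorses $e$ misses it. This proves (a).

For (b), condition again on the earlier waves. By (3) and Markov's inequality,

$$\sum_ew_e\Pr(e\text{ is flagged})\le V/\tau\le1/16.$$

A wave multiplies $\Phi=\sum_e2^{F_e}$ by one plus the total weight of the flagged directions. After all waves, $\mathbb E\Phi\le|\mathcal A|(17/16)^L$. The expected number of directions with $F_e\ge L/4$ is therefore at most $\varepsilon|\mathcal A|$.

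If $\theta_e\ge\sigma+\eta$, every wave that neither flags nor misses $e$ endorses it. Such a direction is admitted unless $F_e\ge L/4$ or $H_e\ge L/4$. Together with (7), this proves (b). □

### A.3 Recovery

*Proof of Theorem 5.* If $\delta\le1/n$, classifying all directions succeeds with probability at least $1-\delta/8$. It uses $O((1+\Lambda)\eta^{-2}\log(n/\delta))$ users and $O(\log(n/\delta))$ waves. This suffices because $\log(n/\delta)\le2\log(1/\delta)$.

Now let $1/n<\delta\le1/8$, and put

$$d=\sqrt n\log(8n^2/\delta)=O(\sqrt n\log n).$$

We bound each failure probability given that earlier steps succeeded. Each of the four classifications fails with probability at most $\delta/8$. Below we take them to be correct.

*Every cut is a prefix.* Let $U$ be a cut, with $i\in U$ and $j\notin U$. If $v\in U$, then $\phi_v(j)=-1$. If $v\notin U$, then $\phi_v(i)=+1$. So $\phi_v(i)\ge\phi_v(j)$ for all $v$, and the two signs are never both zero.

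Either $i$ has the lexicographically larger signature, or the two items lie in one class $C$. In the second case, $i$ has at least $|C\setminus U|$ supported directions to classmates, while $j$ has at most $|C\setminus U|-1$. In both cases $i$ precedes $j$. After relabeling, the cuts are exactly the sets $[r]$ such that no unsupported forward direction crosses $r$.

*Classes are small.* Call $v$ *neutral* for $\{i,j\}$ if $\phi_v(i)=\phi_v(j)\ne0$. Among three items, at most one is supported over both others, and at most one has both others supported over it. Hence some member of each triple is not neutral for the remaining two.

A class of size $\kappa\ge3$ therefore contains a pair with at least $\binom\kappa3/\binom\kappa2=(\kappa-2)/3$ non-neutral items. Every pivot is neutral for this pair. The probability that some pair has at least $d$ non-neutral items, none of them a pivot, is at most $n^2e^{-d/\sqrt n}=\delta/8$. Outside this event, every class has size below $3d+2$. Step 1 then classifies $O(nd)$ directions.

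*Few unsupported directions remain.* A boundary crossed by at least $d$ unsupported forward directions survives Step 2 with probability at most $e^{-dn^{3/2}/N}\le e^{-d/\sqrt n}$. Except with probability $\delta/8$, no such boundary survives. Then $\mathcal A_0$ contains at most $nd$ unsupported directions.

*The screened sets shrink.* By Proposition 4(b) and Markov's inequality, stage $t$ withholds more than $\beta_tn^2$ supported directions with probability at most $2\beta_t$. At most $\beta_tn^2$ forward directions have span at most $\beta_tn$. So, except with probability $2\beta_t$,

$$|\mathcal A_t|\le2\beta_tn^2+nd.\tag{8}$$

*Every remaining non-cut is cancelled.* After Step 2, fix an inclusion-minimal set $W$ of unsupported forward directions that together cross every uncancelled $r$ for which $[r]$ is not a cut. By minimality, $W\subseteq\mathcal A_0$.

Among three intervals with a common point, one lies in the union of the other two. So no boundary is crossed by three members of $W$, and the spans in $W$ sum to at most $2n$. At most $2/\beta_t$ members have span greater than $\beta_tn$. By Proposition 4(a), stage $t$ removes a member of $W$ with probability at most $(2/\beta_t)\beta_t^2=2\beta_t$.

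If no member is removed, Step 4 cancels every remaining non-cut. Correct classifications never cancel a cut. The output is then exactly the list of cuts. The total failure probability is at most

$$4\cdot\frac\delta8+2\cdot\frac\delta8+4\sum_{t\ge1}\beta_t\le\frac{7\delta}8 .$$

*Cost.* We stop with an arbitrary output if a set exceeds its size bound above. This happens only on the failure events already counted, and it makes the budget deterministic.

Each classified set has size $O(nd)$, including $\mathcal A_T$ by (8). Since $\sqrt{d/n}\,\log n=O(1)$, the classifications use $O(\eta^{-2}(\log n+\Lambda))$ users. With $\beta_0=1$, stage $t$ uses

$$O\Big(\eta^{-2}\big(1+\Lambda\sqrt{\beta_{t-1}}+\Lambda\sqrt{d/n}\big)\log\frac1{\beta_t}\Big)$$

users. We have $\log(1/\beta_t)=2^{t-1}\log(64/\delta)$ and $\beta_T\ge1/(64n)$. Hence

$$\sum_{t\le T}\log\frac1{\beta_t}=O(\log n),\qquad\sum_{t\le T}\sqrt{\beta_{t-1}}\,\log\frac1{\beta_t}=O\Big(\log\frac1\delta\Big).$$

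These sums give the stated numbers of users and waves. Heights are longest-walk values in a graph on $n$ vertices, so each user is processed in polynomial time. □

### A.4 Information in one form

*Proof of Lemma 7.* The function $g$ is antisymmetric, and it integrates to zero in either argument when the other is fixed. In particular, (4) defines a probability distribution and preserves the law of the cells.

Reveal the user's type and, for a free user, all cells. This can only increase each divergence. Aligned users contribute nothing. For a free user, let $O$ consist of the cells and the answers to $G$. Let $\mathbb E_0$ denote expectation over a free user of $\mu_0$. The likelihood ratio of $O$ under $\mu_{ij}$ against $\mu_0$ is $1+Z_{ij}$, where

$$Z_{ij}=\gamma\,\mathbf 1\{c_i=c_j\}\,\mathbb E_0[g(z_i,z_j)\mid O].$$

Call $\{i,j\}$ *exposed* if at least one of the following holds.

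1. $\{i,j\}\in G$ and $c_i=c_j$.
2. $G$ contains disjoint pairs $\{i,u\}$ and $\{j,v\}$ with $c_i=c_j=c_u=c_v$.

We claim that $Z_{ij}=0$ unless $\{i,j\}$ is exposed. Fix cells with $c_i=c_j$ for which the pair is not exposed. Answers between different cells are then determined. Let $\Gamma_i$ and $\Gamma_j$ be the sets of items in the common cell that $G$ compares with $i$ and with $j$. Neither set contains $i$ or $j$.

- If $\Gamma_i$ is empty, the answers do not depend on $z_i$. Integrating over $z_i$ gives $Z_{ij}=0$. The same argument applies if $\Gamma_j$ is empty.
- Otherwise, failure of condition 2 forces $\Gamma_i=\Gamma_j=\{u\}$ for one item $u$. The answers may then depend on the offsets of $i$ and $j$ only through $\mathbf 1\{z_i<z_u\}$ and $\mathbf 1\{z_j<z_u\}$. Condition further on all other offsets, and put $I_-=[0,z_u)$ and $I_+=[z_u,1)$. Given the answers, $(z_i,z_j)$ is uniform on one of the four rectangles $I_\pm\times I_\pm$. Antisymmetry gives $\int_{I_-\times I_-}g=\int_{I_+\times I_+}g=0$. The zero marginals then give $\int_{I_-\times I_+}g=-\int_{I_-\times I_-}g=0$, and likewise on $I_+\times I_-$. Again $Z_{ij}=0$.

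This proves the claim. We have $\mathbb E_0Z_{ij}=0$ and $|Z_{ij}|\le\gamma\le\frac12$. Using $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$,

$$\mathrm{KL}\big(\mu_0^G\,\|\,\mu_{ij}^G\big)\le q\,\mathbb E_0Z_{ij}^2\le q\gamma^2\Pr(\{i,j\}\text{ is exposed}).$$

Each pair in $G$ lies in one cell with probability $1/K$. Any two disjoint pairs in $G$ lie in one cell with probability $K^{-3}$, and they then expose four pairs through condition 2. The expected number of exposed pairs is therefore at most

$$\frac mK+\frac4{K^3}\binom m2\le\frac mK+\frac{2m^2}{K^3}.$$

Multiplying by $q\gamma^2=324K^2\eta^2/q$ proves the lemma. □

### A.5 Lower bounds and the optimal rate

Fix a survey that succeeds with probability at least $1-\delta$ using $p$ users. Let $\mathbb P_\mu$ be the law of its transcript under $\mu$, including its own randomness. We use two standard facts. The chain rule gives

$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)=\sum_{k=1}^p\mathbb E_\mu\,\mathrm{KL}\big(\mu^{G_k}\|\nu^{G_k}\big).\tag{9}$$

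If an event $\mathcal E$ has $\mathbb P_\mu(\mathcal E)\ge1-\delta$, data processing gives

$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)\ge(1-\delta)\log\frac1{\mathbb P_\nu(\mathcal E)}-\log2.\tag{10}$$

If $\mu$ and $\nu$ satisfy Assumption 1 and have different selective rankings, (10) and $\delta\le1/8$ give $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)\ge\frac12\log(1/\delta)$.

*Proof of Theorem 6(a).* Under $\mu_0$, directions in $U\times U^c$ have support $1-q/2=\sigma+\eta$. All other directions have support at most $\frac12\le\sigma-\eta$.

Of the nine squares formed by thirds of $[0,1)$, three lie wholly in $\{z>z'\}$. On them, $g$ takes the values $-1,-1,+1$. It vanishes on the diagonal squares, so $\int_{z>z'}g=-\frac19$. Passing to $\mu_{ij}$ therefore lowers $\theta_{ij}$ by $q\gamma/(9K)=2\eta$. It makes $\theta_{ji}=1-\sigma+\eta\le\sigma-\eta$.

Every other pair omits $i$ or $j$. Integrating (4) over the omitted offset shows that its supports are unchanged. All these populations thus satisfy Assumption 1, and their users have strict total orders almost surely. The set $U$ is a cut for $\mu_0$ and for no $\mu_{ij}$.

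There are $\lfloor n^2/4\rfloor\ge N/2$ alternatives. Summing (9) over them and applying Lemma 7,

$$\frac N4\log\frac1\delta\le p\cdot\frac{324\eta^2}q\Big(mK+\frac{2m^2}K\Big).$$

We have $K\le2\sqrt m$ and $1/K\le m^{-1/2}+72\eta/q$. The expression in parentheses is at most $4m^{3/2}+144\eta m^2/q$. Since $q\ge1-\sigma$, part (a) follows. □

*Proof of Theorem 6(b).* Let $\xi'=\min\{\xi,q\}$, so that $\xi'\ge8\eta$ and $\xi'\ge q\xi$. In $\mu_0$, replace free users of total mass $\xi'$ by users who decide each pair with an independent fair coin. No support changes.

For $(i,j)\in U\times U^c$, form an alternative in which this pair's coin favors $i$ with probability $(1-\gamma')/2$, where $\gamma'=4\eta/\xi'\le\frac12$. Its supports equal those of $\mu_{ij}$.

Reveal the user's type. One form $G$ contributes divergence at most $\xi'\gamma'^2\,\mathbf 1\{\{i,j\}\in G\}$. Summing (9) over the alternatives gives

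$$\frac N4\log\frac1\delta\le\frac{16\,pm\,\eta^2}{\xi'},$$

which proves (b). □

*Proof of Theorem 6(c).* Choose $t=\lfloor n/2\rfloor$ disjoint pairs. In the population $\nu_0$, all users rank these pairs as consecutive blocks in the same order, with any leftover item last. Independently in each block, the first item wins with probability $\sigma+\eta$. In $\nu_a$, this probability is $\sigma-\eta$ for block $a$. These $t+1$ populations satisfy Assumption 1 and have distinct selective rankings.

Let $n_a$ count the forms containing pair $a$. Bounding the Bernoulli divergence by the $\chi^2$ divergence in (9),

$$\mathrm{KL}(\mathbb P_{\nu_a}\|\mathbb P_{\nu_0})\le\frac{4\eta^2}{(\sigma+\eta)(1-\sigma-\eta)}\,\mathbb E_{\nu_a}n_a\le\frac{16\eta^2}{1-\sigma}\,\mathbb E_{\nu_a}n_a .$$

Let $\mathcal E_a$ be the event that the survey outputs the ranking of $\nu_a$. These events are disjoint, so $\sum_{a\ge1}\mathbb P_{\nu_0}(\mathcal E_a)\le\delta$. Averaging (10) and using convexity,

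$$\frac{16\eta^2}{1-\sigma}\cdot\frac1t\sum_{a=1}^t\mathbb E_{\nu_a}n_a\ge(1-\delta)\log\frac t\delta-\log2\ge\frac12\log\frac t\delta\ge\frac14\log\frac n\delta .$$

The first claim follows from $n_a\le p$.

For a preassigned survey, the expected counts do not depend on the population, and their average over all $N$ pairs is at most $pm/N$. Averaging over all sets of $t$ disjoint pairs, we can choose one with $\frac1t\sum_a\mathbb En_a\le pm/N$. This proves the second claim. □

*Proof of Theorem 2.* Let $u=\max\{m^{-1/2},\xi/8,m/N\}$. The claimed rate has the same order as

$$\eta^{-2}\Big[\frac{Nu}m\log\frac1\delta+\log\frac n\delta\Big].$$

By (2), $\eta\le u$, so $\Lambda\le10Nu/m$. Theorem 5 gives the upper bound.

Theorem 6(c) gives the second term of the lower bound. The first term follows from part (a) if $u=m^{-1/2}$, since then $\eta m^2\le m^{3/2}$. It follows from part (b) if $u=\xi/8$, and from part (c) if $u=m/N$. □
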